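\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{mathtools}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{construction}{Construction}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\newtheorem{example}{Example}

\DeclareMathOperator{\capacity}{cap}
\DeclareMathOperator{\supp}{supp}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\DeclarePairedDelimiter\parenv{\lparen}{\rparen}
\DeclarePairedDelimiter\set{\{}{\}}
\DeclarePairedDelimiter\ip{\langle}{\rangle}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
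\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\bx}{{\square}}
\newcommand{\eqdef}{\triangleq}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}
\title{Algebraic-Geometry and Linear-Programming Bounds on Box Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The words of a box code may leave entries unprotected, and such entries count toward neither length nor distance. Langberg, Schwartz, and Tamo showed that this can save almost one symbol over traditional codes, and asked how large the saving can be. We study their question at positive rate and relative distance.

For every square prime power $q$ we construct box codes whose rate exceeds the Tsfasman--Vl\u{a}du\c{t}--Zink bound by a term asymptotic to $1/(q^2\ln q)$. For large $q$ this is about $q$ times the gain $\log_q(1+q^{-3})$ of the nonlinear codes of Elkies and of Niederreiter and \"Ozbudak. The saving over those codes is linear in the length, and all our codewords have the same length.

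In the other direction, we prove that Delsarte's linear-programming bound holds for box codes, exactly in terms of the longest codeword, and up to a linear factor in terms of the average length. This improves the lower bounds on bipartite coverings of complete multigraphs of logarithmic multiplicity. It also leads to all the parameters of non-degenerate perfect box codes with codewords of equal length and distance at least $3$ over prime-power alphabets. One of these codes corrects three errors. Whether box codes have a higher rate than \emph{optimal} traditional codes remains open.
\end{abstract}

\section{Introduction}

A basic goal of coding theory is to find $n_q(M,d)$, the least length in which $M$ words over an alphabet of size $q$ can be kept at pairwise Hamming distance $d$ or more. Langberg, Schwartz, and Tamo~\cite{LanSchTam25} proposed a variant in which the sender may stay silent in any time slot. Silence is free, but the receiver then sees an arbitrary symbol and is not told which slots were silent. The resulting codes are called \emph{box codes}. This work concerns their asymptotic rate.

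We recall the definitions from~\cite{LanSchTam25}. Fix an alphabet $\Sigma_q$ of size $q\geq2$ and an additional symbol $\bx$. A \emph{word} is a sequence $c=(c_1,c_2,\dots)$ over $\Sigma_q\cup\set{\bx}$ whose \emph{support}
\[
\supp(c)\eqdef\set*{i ~:~ c_i\neq\bx}
\]
is finite. The entries in the support are \emph{protected}, and their number is the \emph{length} of $c$. Two words \emph{conflict} at $i$ if both are protected there and hold different symbols. Their distance $d^\bx(c,c')$ is the number of their conflicts.

An $(n,M,d)_q$ \emph{box code} is a set $\cC^\bx$ of $M$ words with average length $n$ and minimum distance $d\geq1$. The least average length of a box code of size $M$ and distance at least $d$ is denoted by $n^\bx_q(M,d)$. We write codewords as vectors with $\eta$ entries, where $\set{1,\dots,\eta}$ contains all the supports. The \emph{box} of a codeword $c$ is
\[
X(c)\eqdef\set*{v\in\Sigma_q^\eta ~:~ d^\bx(v,c)=0}.
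\]

A box code is \emph{degenerate} if all its codewords have the same support. These are the traditional codes, and so $n_q^\bx(M,d)\leq n_q(M,d)$. We call a box code \emph{uniform} if all its codewords have the same length.

The main question of~\cite{LanSchTam25} is how large $n_q(M,d)-n^\bx_q(M,d)$ can be. A gap of $1-o(1)$ is obtained there by dropping one symbol from most, but not all, words of a traditional code. That gap comes from averaging over words of different lengths, and it does not affect the rate.

To compare rates, let $R_q^\bx(\delta)$ be the supremum of $\limsup_i(\log_qM_i)/n_i$ over all sequences of $(n_i,M_i,d_i)_q$ box codes with $n_i\to\infty$ and $\liminf_i d_i/n_i\geq\delta$. Define $R_q(\delta)$ in the same way for traditional codes. Then $R_q(\delta)\leq R^\bx_q(\delta)$, and a strict inequality would mean a gap that is linear in the length.

\begin{question}
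\label{q:main}
Can box codes, and uniform ones in particular, reach rates beyond those of the known traditional codes? Which upper bounds on $R_q(\delta)$ remain valid for $R_q^\bx(\delta)$?
\end{question}

We first review what is known on each side, and then summarize our results.

\subsection{Prior results on the rate of traditional codes}

For a prime power $q$, Ihara's constant $A(q)$ is the upper limit of $N/g$ over curves over $\F_q$ of genus $g\to\infty$ with $N$ rational points. It is positive and finite, and it equals $\sqrt q-1$ when $q$ is a square (see~\cite[Ch.~7]{Sti09}). The Tsfasman--Vl\u{a}du\c{t}--Zink (TVZ) bound~\cite{TsfVlaZin82} states that
\[
R_q(\delta)\geq 1-\delta-\frac1{A(q)}.
\]
For squares $q\geq49$ it exceeds the Gilbert--Varshamov bound on an interval of values of $\delta$.

Nonlinear codes do slightly better. Following constructions of Elkies~\cite{Elk01} and Xing~\cite{Xin03}, the bound
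\begin{equation}
\label{eq:eno}
R_q(\delta)\geq 1-\delta-\frac1{A(q)}+\gamma_q,\quad \gamma_q\eqdef\log_q\parenv*{1+q^{-3}},
\end{equation}
was proved by Elkies~\cite{Elk03} for squares, and by Niederreiter and \"Ozbudak~\cite{NieOzb04} for all prime powers. Stichtenoth and Xing~\cite{StiXin05} found a simpler proof. There are refinements for certain values of $q$ and $\delta$~\cite{NieOzb07}. For square $q$, however, we know of no published bound that replaces $\gamma_q$ by a larger constant for all $\delta$. See~\cite[Sec.~5.9]{AkhBoyCheRai26} for a recent summary.

\subsection{Prior results on bipartite coverings}

Let $\capacity(M,d)$ be the least total number of vertices in a family of bipartite graphs that covers every edge of $K_M$ at least $d$ times. As observed in~\cite{LanSchTam25},
\begin{equation}
\label{eq:cap}
\capacity(M,d)=M\cdot n_2^\bx(M,d).
\end{equation}
Hansel~\cite{Han64} proved that $\capacity(M,1)\geq M\log_2M$. Improving on Kim and Lee~\cite{KimLee23}, Alon~\cite{Alo23} obtained
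\begin{multline}
\label{eq:alon}
n^\bx_2(M,d) \geq
\max\bigg\{2d\parenv*{1-\frac{1}{M}}, \\
\log_2{M} + \floor*{\frac{d-1}{2}} \log_2\parenv*{\frac{2\log_2 M}{d-1}}\bigg\}.
\end{multline}
The two terms come from the Plotkin and ball-packing arguments. When $d=\Theta(\log M)$, they are weaker by a constant factor than the bound of McEliece, Rodemich, Rumsey, and Welch (MRRW)~\cite{McERodRumWel77} for traditional codes, which rests on Delsarte's linear program~\cite{Del73}.

\subsection{Overview}

In Section~\ref{sec:ag} we prove, for every prime power $q$, that
\begin{equation}
\label{eq:new}
\begin{split}
R^\bx_q(\delta)&\geq 1-\delta-\frac1{A(q)}+\gamma^\bx_q,\\
\gamma^\bx_q&\eqdef-\log_q\parenv*{1-q^{-2-1/A(q)}},
\end{split}
\end{equation}
using uniform box codes. This is strictly better than~\eqref{eq:eno} whenever $A(q)\geq1$, and so for every square prime power. Along squares, $\gamma_q^\bx/\gamma_q$ is asymptotic to $q$. Theorem~\ref{th:ag} gives a version for alphabets of any size.

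In Section~\ref{sec:lp} we prove that $R^\bx_q(\delta)$ is at most the asymptotic value of Delsarte's program. In particular, the first MRRW bound holds for binary box codes. For $d=\floor{\log_2M}$ and large $M$, this raises the lower bound on $\capacity(M,d)/(M\log_2M)$ from the value $2-o(1)$ given by~\eqref{eq:alon} to $3.52$.

In Section~\ref{sec:perfect} we treat perfect box codes that are uniform, have distance at least $3$, and use a prime-power alphabet. Non-degenerate codes of this kind exist exactly for the parameters of the Hamming codes of redundancy at least $3$ and of the binary Golay code.

We do not prove that $R_q^\bx(\delta)>R_q(\delta)$. The function $R_q(\delta)$ is unknown, and~\eqref{eq:new} is a comparison with known constructions. For square $q$, it shows that either the gap is linear or~\eqref{eq:eno} can be improved to match~\eqref{eq:new}. By Section~\ref{sec:lp}, a proof that $R_q^\bx(\delta)>R_q(\delta)$ would also show that Delsarte's bound is not asymptotically tight for that $q$ and $\delta$.

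\section{Box Codes from Algebraic Curves}
\label{sec:ag}

The codes behind~\eqref{eq:eno} use functions on a curve whose first few Taylor coefficients take prescribed values at most of the rational points. The next coefficient serves as the code symbol. This idea is due to Xing~\cite{Xin03}, and we use it in the form given by Niederreiter and \"Ozbudak~\cite{NieOzb04,NieOzb07}.

The new point is that the distance can be guaranteed without the symbols at the exceptional points, where the prescribed values are missed. These points vary with the function, so a traditional code cannot drop them, but a box code can. Exceptional points then become cheaper, and it pays to have about $q$ times as many of them.

We begin with what happens at a single point. Let $Q\geq q$ be a prime power, and identify $\Sigma_q$ with a subset of $\F_Q$ that contains $0$. Fix an integer $m\geq1$ and put
\[
\cO\eqdef\F_Q[z]/(z^{m+1}).
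\]
For $a\in\cO$, let $\nu(a)$ be the least degree of a nonzero term of $a$, with $\nu(0)\eqdef m+1$. We give each $a\in\cO$ a \emph{label} $\ell(a)$ and a \emph{cost} $w(a)$:
\begin{itemize}
\item If $a=\sigma z^m$ with $\sigma\in\Sigma_q$, then $\ell(a)\eqdef\sigma$ and $w(a)\eqdef0$.
\item Otherwise, $\ell(a)\eqdef\bx$ and $w(a)\eqdef m+1-\nu(a)\geq1$.
\end{itemize}
The number $b_j$ of elements of cost $j$ is given by $b_0=q$, $b_1=Q-q$, and
\[
b_j=(Q-1)Q^{j-1},\qquad 2\leq j\leq m+1.
\]
We apply $\ell$ to vectors entry by entry.

\begin{lemma}
\label{lem:local}
For all $a,a'\in\cO^N$,
\begin{multline*}
d^\bx(\ell(a),\ell(a'))\geq (m+1)N-\sum_{i=1}^N\nu(a_i-a'_i)\\
-\sum_{i=1}^N\parenv*{w(a_i)+w(a'_i)}.
\end{multline*}
\end{lemma}
\begin{IEEEproof}
Both sides are sums over the coordinates, so we may take $N=1$. If $a=\sigma z^m$ and $a'=\sigma'z^m$ with $\sigma,\sigma'\in\Sigma_q$, then both sides equal $1$ when $\sigma\neq\sigma'$, and both equal $0$ when $\sigma=\sigma'$.

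Otherwise the left-hand side is $0$, and we may assume that $w(a)\geq\max\set{1,w(a')}$. Then $\nu(a)=m+1-w(a)$. We also have $\nu(a')\geq m+1-w(a)$. Indeed, this follows from $w(a')\leq w(a)$ if $\ell(a')=\bx$, and from $\nu(a')\geq m$ if not. Hence $\nu(a-a')\geq m+1-w(a)$, and the right-hand side is at most $0$.
\end{IEEEproof}

Now let $F$ be a function field of genus $g$ with full constant field $\F_Q$, and let $P_1,\dots,P_N$, $N\geq1$, be distinct rational places of $F$. We use two standard facts~\cite[Ch.~1]{Sti09}. First, by weak approximation, there are divisors of every integer degree whose support avoids $P_1,\dots,P_N$. Second, the Riemann--Roch space
\[
\cL(G)\eqdef\set*{f\in F\setminus\set{0} ~:~ (f)+G\geq0}\cup\set*{0}
\]
of a divisor $G$ has dimension at least $\deg G+1-g$.

Fix a local parameter at each $P_i$. If the support of $G$ avoids these places, then every $f\in\cL(G)$ has a power series expansion at $P_i$. Let $\pi_i(f)\in\cO$ be its truncation, and write $\pi(f)\eqdef(\pi_1(f),\dots,\pi_N(f))$.

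\begin{construction}
\label{con:ag}
Let $d\geq1$ be an integer, and let $s_0,\dots,s_{m+1}$ be nonnegative integers with sum $N$, where $s_1=0$ if $Q=q$. Put $W\eqdef\sum_jjs_j$. Let $\cT\subseteq\cO^N$ consist of the vectors with exactly $s_j$ entries of cost $j$, for every $j$. Take a divisor $G$ whose support avoids $P_1,\dots,P_N$, with
\[
\deg G=(m+1)N-2W-d.
\]
Choose $y\in\cO^N$ so as to maximize the size of
\[
\cF_y\eqdef\set*{f\in\cL(G) ~:~ \pi(f)-y\in\cT},
\]
and define
\[
\cC^\bx\eqdef\set*{\ell(\pi(f)-y) ~:~ f\in\cF_y}.
\]
\end{construction}

\begin{lemma}
\label{lem:ag}
Every codeword of the box code $\cC^\bx$ of Construction~\ref{con:ag} has length $s_0$. Distinct codewords are at distance at least $d$, and
\begin{equation}
\label{eq:size}
\abs*{\cC^\bx}\geq\abs*{\cT}\cdot Q^{1-g-2W-d}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The protected entries are those of cost $0$, which gives the length.

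Let $f,f'\in\cF_y$ be distinct, and put $a=\pi(f)-y$ and $a'=\pi(f')-y$. The divisor $(f-f')+G$ is effective and has degree $\deg G$. Its coefficient at $P_i$ is the order of vanishing of $f-f'$ there, which is at least $\nu(a_i-a'_i)$. Therefore
\begin{equation}
\label{eq:zeros}
\sum_{i=1}^N\nu(a_i-a_i')\leq\deg G.
\end{equation}
Each of $a$ and $a'$ has total cost $W$, so Lemma~\ref{lem:local} gives
\[
d^\bx(\ell(a),\ell(a'))\geq(m+1)N-\deg G-2W=d.
\]
In particular, distinct functions give distinct codewords, and $\abs{\cC^\bx}=\abs{\cF_y}$.

Each $f\in\cL(G)$ lies in $\cF_y$ for exactly $\abs{\cT}$ of the $Q^{(m+1)N}$ choices of $y$. For the best choice,
\[
\abs*{\cF_y}\geq\frac{\abs{\cT}\cdot\abs{\cL(G)}}{Q^{(m+1)N}}\geq\abs*{\cT}\cdot Q^{\deg G+1-g-(m+1)N},
\]
which is~\eqref{eq:size}.
\end{IEEEproof}

\begin{theorem}
\label{th:ag}
Let $q\geq2$ be an integer, let $Q\geq q$ be a prime power, and let $0<\delta<1$. Then
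\[
R_q^\bx(\delta)\geq1-\delta\log_qQ-\log_q\parenv*{Q^{1/A(Q)}-\frac{Q+1-q}{Q^2}}.
\]
This remains true if only uniform box codes are allowed.
\end{theorem}
\begin{IEEEproof}
Write $A=A(Q)$ and $\kappa=\log_qQ$. We may assume that the claimed bound is positive. Fix a large $m$, and put
\[
\beta_m\eqdef\sum_{j=1}^{m+1}b_jQ^{-2j}=\frac{Q+1-q-Q^{-m}}{Q^2}<1.
\]
Define a probability vector by
\[
p_0\eqdef1-\beta_mQ^{-1/A},\qquad p_j\eqdef b_jQ^{-2j-1/A}\quad(j\geq1),
\]
and let $\omega\eqdef\sum_jjp_j$.

Take a sequence of function fields over $\F_Q$ with $N\to\infty$ and $g/N\to1/A$. Apply Construction~\ref{con:ag} with $s_j=\floor{p_jN}$ for $j\geq1$, with $s_0=N-\sum_{j\geq1}s_j$, and with $d=\ceil{\delta s_0}$. Then $s_0/N\to p_0>0$ and $W/N\to\omega$. We have
\[
\abs*{\cT}=\frac{N!}{s_0!\cdots s_{m+1}!}\prod_jb_j^{s_j},
\]
where here and below the index $j=1$ is omitted if $Q=q$. Since $b_j/p_j=Q^{2j+1/A}$ for $j\geq1$, Stirling's formula yields
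\begin{align*}
\lim_{N\to\infty}\frac{\log_q\abs{\cT}}{N}&=\sum_jp_j\log_q\frac{b_j}{p_j}\\
&=p_0\log_q\frac q{p_0}+\kappa\parenv*{2\omega+\frac{1-p_0}A}.
\end{align*}
The other factor in~\eqref{eq:size} contributes $-\kappa(1/A+2\omega+\delta p_0)$ on the same scale. Adding the two and dividing by $p_0$, we obtain
\begin{align*}
\liminf_{N\to\infty}\frac{\log_q\abs{\cC^\bx}}{s_0}&\geq\log_q\frac q{p_0}-\frac\kappa A-\kappa\delta\\
&=1-\kappa\delta-\log_q\parenv*{Q^{1/A}-\beta_m}.
\end{align*}
By Lemma~\ref{lem:ag}, these codes are uniform of length $s_0$ and have distance at least $\delta s_0$. Letting $m\to\infty$ completes the proof.
\end{IEEEproof}

\begin{corollary}
\label{cor:ag}
The bound~\eqref{eq:new} holds for every prime power $q$ and every $0<\delta<1$. Moreover,
\[
\gamma_q^\bx>q^{1-1/A(q)}\gamma_q.
\]
In particular, $\gamma_q^\bx>\gamma_q$ if $A(q)\geq1$. As $q\to\infty$ through square prime powers,
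\[
\gamma_q^\bx=\frac{1+o(1)}{q^2\ln q},\qquad\gamma_q=\frac{1+o(1)}{q^3\ln q}.
\]
\end{corollary}
\begin{IEEEproof}
Take $Q=q$ in Theorem~\ref{th:ag}. The comparison follows from $-\ln(1-x)>x>\ln(1+x)$ for $0<x<1$. The last claim follows from $q^{1/(\sqrt q-1)}\to1$.
\end{IEEEproof}

Both gains are small in absolute terms, as Table~\ref{tab:gain} shows. Their difference, however, is a difference in rate. A code on the line~\eqref{eq:eno} has length asymptotic to
\[
\frac{\log_qM+d}{1-1/A(q)+\gamma_q},
\]
and~\eqref{eq:new} replaces $\gamma_q$ by $\gamma_q^\bx$ in this expression. For a fixed square $q$, the number of symbols saved is thus linear in the length.

\begin{table}[t]
\caption{Gains in rate over the TVZ bound}
\label{tab:gain}
\centering
\begin{tabular}{cccc}
\toprule
$q$ & $\gamma_q$ (traditional) & $\gamma_q^\bx$ (box) & ratio\\
\midrule
$49$ & $2.18\cdot10^{-6}$ & $5.60\cdot10^{-5}$ & $25.6$\\
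$64$ & $9.17\cdot10^{-7}$ & $3.24\cdot10^{-5}$ & $35.3$\\
$256$ & $1.07\cdot10^{-8}$ & $1.90\cdot10^{-6}$ & $177$\\
\bottomrule
\end{tabular}
\end{table}

We close the section with two comments on the case $Q=q$. First, writing $0$ in place of every $\bx$ in Construction~\ref{con:ag} gives a traditional code of length $N$. With $p_j$ proportional to $b_jq^{-2j}$ for all $j\geq0$, the computation above returns exactly~\eqref{eq:eno}. The fraction of exceptional points is then about $q^{-3}$, against $q^{-2-1/A(q)}$ in Theorem~\ref{th:ag}.

Second, the method also applies to the refined codes of~\cite[Theorem~2.9]{NieOzb07}. There the class of $G$ is chosen so that the left-hand side of~\eqref{eq:zeros} obeys a bound smaller than $\deg G$; see~\cite[Eq.~(2.12)]{NieOzb07}, whose parameters $x_j$ correspond to $s_{j+1}=\floor{x_jN}$. Substituting that bound in Lemma~\ref{lem:local} gives the same designed distance as theirs, with $s_0$ protected entries in place of $N$.

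\section{The Linear-Programming Bound}
\label{sec:lp}

We turn to the second part of Question~\ref{q:main}. For an integer $n$, the Krawtchouk polynomials $K_0,\dots,K_n$ are determined by
\begin{equation}
\label{eq:kraw}
\sum_{k=0}^nK_k(j)z^k=(1+(q-1)z)^{n-j}(1-z)^j
\end{equation}
for $0\leq j\leq n$, and $K_k$ has degree $k$. Delsarte's bound $L_q(n,d)$ is the maximum of $\sum_{j=0}^nA_j$ over nonnegative reals that satisfy
\begin{equation}
\label{eq:lp}
\begin{gathered}
A_0=1,\qquad A_j=0\quad(0<j<d),\\
\sum_{j=0}^nA_jK_k(j)\geq0\quad(0\leq k\leq n).
\end{gathered}
\end{equation}
Define $R_q^\LP(\delta)$ like $R_q(\delta)$, with $L_q(n_i,d_i)$ in place of $M_i$.

The distance distribution of a traditional code satisfies~\eqref{eq:lp}~\cite{Del73}. A box code lives on $\eta$ coordinates, and $\eta$ may be far larger than $n$. We therefore need a distribution that satisfies the constraints of length $n$, whatever $\eta$ is. We obtain it by measuring distances from a random point of each box.

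Let $\cC^\bx$ be a uniform $(n,M,d)_q$ box code. For $c,c'\in\cC^\bx$, let $D(c,c')\eqdef d^\bx(v,c')$, where $v$ is uniformly distributed in $X(c)$. If $r=\abs{\supp(c')\setminus\supp(c)}$, then
\begin{equation}
\label{eq:D}
D(c,c')=d^\bx(c,c')+Y,
\end{equation}
where $Y$ is binomial with $r$ trials and success probability $1-1/q$. We define the \emph{distance distribution} of $\cC^\bx$ by
\[
A_j\eqdef\frac1M\sum_{c,c'\in\cC^\bx}\Pr[D(c,c')=j],\qquad0\leq j\leq n.
\]
For a degenerate code this is the usual notion.

\begin{lemma}
\label{lem:lp}
The distance distribution of a uniform $(n,M,d)_q$ box code satisfies~\eqref{eq:lp}, and $\sum_jA_j=M$.
\end{lemma}
\begin{IEEEproof}
The value of the sum is clear. The first line of~\eqref{eq:lp} holds because $D(c,c)=0$, while $D(c,c')\geq d$ for $c\neq c'$.

For the second line, fix $c$ and $c'$, let $r$ be as above, and write $e=d^\bx(c,c')$ and $D=D(c,c')$. Since
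\[
\frac1q(1+(q-1)z)+\frac{q-1}q(1-z)=1,
\]
each of the $r$ trials in~\eqref{eq:D} contributes a factor $1$ to the expectation of~\eqref{eq:kraw} at $j=D$. Hence
\begin{equation}
\label{eq:gen}
\sum_{k=0}^n\mathbb E[K_k(D)]z^k=(1+(q-1)z)^{n-r-e}(1-z)^e.
\end{equation}
Here $n-r-e$ is the number of coordinates in which $c$ and $c'$ hold the same protected symbol.

Choose real vectors $u_\sigma$, $\sigma\in\Sigma_q$, with $\ip{u_\sigma,u_\sigma}=q-1$ and $\ip{u_\sigma,u_\tau}=-1$ for $\sigma\neq\tau$. These are the vertices of a regular simplex. Put $u_\bx\eqdef0$. The right-hand side of~\eqref{eq:gen} then equals
\[
\prod_{i=1}^\eta\parenv*{1+z\ip{u_{c_i},u_{c'_i}}}.
\]
For $I\subseteq\set{1,\dots,\eta}$, let $u_I(c)\eqdef\bigotimes_{i\in I}u_{c_i}$. Comparing the coefficients of $z^k$ gives
\[
\mathbb E[K_k(D(c,c'))]=\sum_{\abs I=k}\ip*{u_I(c),u_I(c')}.
\]
Summing over $c$ and $c'$, we conclude that
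\[
\sum_{j=0}^nA_jK_k(j)=\frac1M\sum_{\abs I=k}\norm[\Big]{\sum_{c\in\cC^\bx}u_I(c)}^2\geq0,
\]
as required.
\end{IEEEproof}

\begin{theorem}
\label{th:lp}
Let $q\geq2$, and let $\cC^\bx$ be an $(n,M,d)_q$ box code.
\begin{enumerate}
\item If $n'$ is an integer and every codeword has length at most $n'$, then $M\leq L_q(n',d)$.
\item In all cases, $M\leq(\ceil n+1)\,L_q(\ceil n,d)$.
\end{enumerate}
Consequently, for all $0<\delta<1$,
\[
R_q(\delta)\leq R_q^\bx(\delta)\leq R_q^\LP(\delta).
\]
\end{theorem}
\begin{IEEEproof}
For the first claim, pad each codeword to length exactly $n'$ by protecting coordinates that no other codeword uses. This changes no distance, and Lemma~\ref{lem:lp} applies.

By Markov's inequality, the fraction of codewords of length at least $\ceil n+1$ is at most $n/(\ceil n+1)$. So at least $M/(\ceil n+1)$ codewords have length at most $\ceil n$. Applying the first claim to them proves the second. The factor $\ceil n+1$ does not affect the rate.
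\end{IEEEproof}

Every feasible solution of the dual of~\eqref{eq:lp} therefore bounds box codes as well; see~\cite{Bar26} for recent work on such solutions. We spell out the consequence of the first MRRW bound~\cite{McERodRumWel77}. With $h$ the binary entropy function, it states that
\[
R_2^\LP(\delta)\leq\psi(\delta)\eqdef h\parenv*{\tfrac12-\sqrt{\delta(1-\delta)}},\quad0<\delta<\tfrac12.
\]
The function $\psi$ decreases strictly from $1$ to $0$ on this interval.

\begin{corollary}
\label{cor:cap}
Fix $\lambda>0$, and let $\delta_\lambda\in(0,\frac12)$ be the solution of $\delta=\lambda\psi(\delta)$. If $M\to\infty$ and $d/\log_2M\to\lambda$, then
\[
\capacity(M,d)\geq(1-o(1))\frac{Md}{\delta_\lambda}.
\]
\end{corollary}
\begin{IEEEproof}
Suppose not. By~\eqref{eq:cap}, there is $\delta\in(\delta_\lambda,\frac12)$ such that $n\eqdef n_2^\bx(M,d)\leq d/\delta$ along a subsequence. As $n\geq d\to\infty$, these codes show that $R_2^\bx(\delta)\geq\delta/\lambda$. But $\delta/\lambda>\psi(\delta_\lambda)>\psi(\delta)$, contradicting Theorem~\ref{th:lp}.
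\end{IEEEproof}

\begin{example}
Let $d=\floor{\log_2M}$. Since $\psi(0.284)<0.283$, we have $\delta_1<0.284$. Since $1-h(0.227)>0.227$, the Gilbert--Varshamov bound gives $n_2(M,d)\leq(1+o(1))d/0.227$. Thus, for all large $M$,
\[
3.52\leq\frac{\capacity(M,d)}{M\log_2M}\leq4.41.
\]
For comparison,~\eqref{eq:alon} gives the constant $2$. The ball-packing argument behind it, even when evaluated exactly, gives less than $3$.
\end{example}

\section{Perfect Codes}
\label{sec:perfect}

A box code of distance $2t+1$ is \emph{perfect} if every $v\in\Sigma_q^\eta$ is within distance $t$ of exactly one codeword. Non-degenerate perfect box codes of distance $1$, and uniform binary ones of distance $3$, are constructed in~\cite{LanSchTam25}. We now find all the parameters that occur for uniform codes with $t\geq1$ over prime-power alphabets.

Uniformity is a real restriction. \"Osterg\aa rd and Weakley~\cite{OstWea99} found a perfect dominating set of a binary cube whose components are subcubes of different dimensions, that is, a non-uniform perfect box code of distance $3$. Our results do not cover such codes.

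Put
\[
V\eqdef\sum_{i=0}^t\binom ni(q-1)^i,\qquad\Lambda(x)\eqdef\sum_{i=0}^tK_i(x).
\]
The polynomial $\Lambda$ is Lloyd's polynomial. It has degree $t$, and $\Lambda(0)=V$. Given Lemma~\ref{lem:lp}, the next lemma follows Delsarte's proof of Lloyd's theorem~\cite{Del73}. For $t=1$, the resulting conditions on $n$ are known in the language of perfect $2$-colorings~\cite[Sec.~3]{BesKroMatTarVor19}.

\begin{lemma}
\label{lem:lloyd}
Let $q\geq2$ and $t\geq1$. If $\cC^\bx$ is a uniform perfect $(n,M,2t+1)_q$ box code, then $MV=q^n$, and $\Lambda$ has $t$ distinct zeros in $\set{1,\dots,n}$. Moreover, the distance distribution of $\cC^\bx$ depends only on $q$, $n$, and $t$.
\end{lemma}
\begin{IEEEproof}
Note that $n\geq2t+1$. Exactly $Vq^{\eta-n}$ points are within distance $t$ of any given codeword, so $MV=q^n$.

Let $B_k\eqdef\frac1M\sum_jA_jK_k(j)$. By Lemma~\ref{lem:lp}, $B_0=1$ and $B_k\geq0$. With $\mu_k\eqdef q^{-n}\binom nk(q-1)^k$, we have the standard identities~\cite[Ch.~5]{MacSlo78}
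\begin{align*}
\sum_kK_i(k)K_k(j)&=q^n\mathbf 1_{i=j},\\
\sum_k\mu_kK_i(k)K_j(k)&=\binom ni(q-1)^i\,\mathbf 1_{i=j}.
\end{align*}
The first gives $\sum_kB_kK_i(k)=VA_i$. This equals $V$ for $i=0$ and vanishes for $1\leq i\leq2t$. Comparing with the second identity at $j=0$, we see that
\begin{equation}
\label{eq:quad}
\sum_{k=0}^nB_kp(k)=V\sum_{k=0}^n\mu_kp(k)
\end{equation}
for $p=K_0,\dots,K_{2t}$, and hence for every polynomial $p$ of degree at most $2t$.

For $p=\Lambda^2$, the right-hand side of~\eqref{eq:quad} is $V^2$, and so is the term $k=0$ on the left. Thus $\Lambda$ vanishes on
\[
Z\eqdef\set*{k\geq1 ~:~ B_k>0}.
\]
If $\abs Z<t$, then $p(x)=x\prod_{k\in Z}(x-k)^2$ makes the left-hand side of~\eqref{eq:quad} zero and the right-hand side positive. Hence $\abs Z=t$, and $Z$ is the set of zeros of $\Lambda$.

Finally,~\eqref{eq:quad} for $p=1,x,\dots,x^{t-1}$ is a Vandermonde system in the unknowns $B_k$, $k\in Z$. It determines all the $B_k$, and therefore all the $A_i$.
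\end{IEEEproof}

The theorem of van Lint and Tiet\"av\"ainen on traditional perfect codes is proved by solving the arithmetic conditions that appear in Lemma~\ref{lem:lloyd}. We use it in that form.

\begin{lemma}[{\cite{Lin71,Tie73}; see \cite[Ch.~6, \S10]{MacSlo78}}]
\label{lem:arith}
Let $q$ be a prime power, $t\geq2$, and $n\geq2t+1$. Suppose that $V$ is a power of $q$, and that $\Lambda$ has $t$ distinct zeros in $\set{1,\dots,n}$. Then $(q,n,t)$ is $(2,2t+1,t)$, $(2,23,3)$, or $(3,11,2)$.
\end{lemma}

It remains to decide which of the admissible parameters allow more than one support. The next two lemmas identify those that do not.

\begin{lemma}
\label{lem:mds}
A uniform $(n,q^{n-d+1},d)_q$ box code with $d\geq2$ is degenerate.
\end{lemma}
\begin{IEEEproof}
Let $S$ be the support of some codeword, and fix $T\subseteq S$ of size $d-1$. Order the coordinates so that those outside $S$ come first, then those of $T$, and then those of $S\setminus T$. For each codeword $c$, let $\hat c$ be obtained by erasing its first $d-1$ protected entries, that is, by replacing them with $\bx$.

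The last conflict between two codewords is preceded by at least $d-1$ protected entries in each of them, so it is not erased. The boxes $X(\hat c)$ are therefore disjoint. There are $q^{n-d+1}$ of them, each of size $q^{\eta-(n-d+1)}$, so they partition $\Sigma_q^\eta$.

Let $c$ be a codeword with support $S$, and let $v\in\Sigma_q^\eta$ conflict with $c$ in exactly one coordinate $j\in S\setminus T$. Then $v\in X(\hat c')$ for some codeword $c'\neq c$. The words $c$ and $c'$ can conflict only at $j$ and at erased coordinates of $c'$ that lie in $S$. Since they have at least $d$ conflicts, all $d-1\geq1$ erased coordinates of $c'$ lie in $S$. By the choice of the order and by uniformity, $\supp(c')=S$. Hence $c'$ agrees with $v$ on $S\setminus T$.

So the restrictions to $S\setminus T$ of the codewords with support $S$ form a nonempty set that is closed under changing one entry. This set must contain all $q^{n-d+1}$ vectors, which accounts for the whole code.
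\end{IEEEproof}

\begin{lemma}
\label{lem:ternary}
A uniform perfect $(11,3^6,5)_3$ box code is degenerate.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:lloyd}, the code has the distance distribution of the ternary Golay code. Thus $A_j>0$ only for $j\in\set{0,5,6,8,9,11}$, and $A_{11}=24$.

By~\eqref{eq:D}, $D(c,c')$ takes each of $r+1$ consecutive values with positive probability, starting at $d^\bx(c,c')$. If $c$ and $c'$ have different supports, this forces $r=1$ and $d^\bx(c,c')\in\set{5,8}$. Such words share exactly $10$ protected coordinates and agree in $5$ or $2$ of them. They do not contribute to $A_{11}$.

It follows that there are a codeword $c$ and $24$ codewords with the same support $S$ as $c$, each differing from $c$ throughout $S$. These $24$ words use at most two symbols in each coordinate, so they form a binary code of length $11$ and distance at least $5$. Append a parity bit, and write the words as vectors $x_1,\dots,x_{24}\in\set{\pm1}^{12}$. Then $-12\leq\ip{x_i,x_j}\leq0$ for $i\neq j$.

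The sum $\sum_{i,j}\ip{x_i,x_j}^2$ is the squared Frobenius norm of $\sum_ix_ix_i^{\mathsf T}$, a matrix whose $12$ diagonal entries equal $24$. Also, $\sum_{i,j}\ip{x_i,x_j}\geq0$. Hence
\[
\sum_{i,j}\ip{x_i,x_j}\parenv*{\ip{x_i,x_j}+12}\geq12\cdot24^2.
\]
The terms with $i=j$ add up to exactly $12\cdot24^2$, and the others are nonpositive. So $\ip{x_i,x_j}\in\set{0,-12}$ for $i\neq j$. Since $24$ nonzero vectors in $\R^{12}$ cannot be pairwise orthogonal, two of them are opposite.

Together with $c$, this pair gives three codewords that hold all three symbols in every coordinate of $S$. A codeword with a support other than $S$ would have exactly $10$ agreements with these three in total. But each of the three counts is $2$ or $5$, so their sum is divisible by $3$. Hence every codeword has support $S$.
\end{IEEEproof}

For the remaining parameters we split one coordinate in two. The subcodes that allow this are the ones used in switching constructions of traditional perfect codes; see, e.g.,~\cite{EtzVar94}.

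\begin{construction}
\label{con:split}
Let $\cC$ be a linear perfect code of length $n$ and distance $2t+1$ over $\F_q$. Suppose that $\cC_0$ is a proper subspace of $\cC$ that contains every codeword of weight $2t+1$ with a nonzero last entry. Let $\cC^\bx$ consist of the words
\begin{align*}
&(c_1,\dots,c_{n-1},c_n,\bx), && c\in\cC_0,\\
&(c_1,\dots,c_{n-1},\bx,c_n), && c\in\cC\setminus\cC_0.
\end{align*}
\end{construction}

\begin{lemma}
\label{lem:split}
Construction~\ref{con:split} gives a non-degenerate uniform perfect $(n,\abs\cC,2t+1)_q$ box code.
\end{lemma}
\begin{IEEEproof}
The code is clearly uniform and non-degenerate. The distance between two words changes only if one lies in $\cC_0$, the other does not, and their last entries differ. It then drops by one. The difference of such words lies outside $\cC_0$ and has a nonzero last entry, so its weight is at least $2t+2$. All distances thus remain at least $2t+1$, and a closest pair of $\cC$ attains this value.

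Consequently, no point of $\F_q^{n+1}$ is within distance $t$ of two codewords. Each codeword is within distance $t$ of $qV$ points, and $qV\abs\cC=q^{n+1}$. Hence the code is perfect.
\end{IEEEproof}

\begin{theorem}
\label{th:perfect}
Let $q$ be a prime power and $t\geq1$. A non-degenerate uniform perfect $(n,M,2t+1)_q$ box code exists if and only if one of the following holds:
\begin{enumerate}
\item $t=1$, $n=\frac{q^k-1}{q-1}$, and $M=q^{n-k}$, for some integer $k\geq3$;
\item $t=3$, $q=2$, $n=23$, and $M=2^{12}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Suppose that such a code exists, and write $q=p^a$ with $p$ prime. By Lemma~\ref{lem:lloyd}, $V=p^b$ for some $b$. Since $V\equiv1\pmod{q-1}$, the number $p^a-1$ divides $p^b-1$. So $a$ divides $b$, and $V=q^k$ for an integer $k$.

If $t=1$, then $n=(q^k-1)/(q-1)$ and $M=q^{n-k}$. We have $k\geq2$ because $n\geq3$, and Lemma~\ref{lem:mds} excludes $k=2$. If $t\geq2$, then Lemmas~\ref{lem:lloyd} and~\ref{lem:arith} leave three cases. The case $(q,n,t)=(2,2t+1,t)$ has $M=2$ and is excluded by Lemma~\ref{lem:mds}. The case $(3,11,2)$ is excluded by Lemma~\ref{lem:ternary}. Only $(2,23,3)$ remains.

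For existence, by Lemma~\ref{lem:split}, it suffices to find the subspace $\cC_0$. First let $\cC$ be the Hamming code of redundancy $k\geq3$. Its coordinates are the points of the projective space of dimension $k-1$ over $\F_q$, and the nonzero entries of a word of weight $3$ lie on a line. There are $(n-1)/q$ lines through the last point, and the codewords that vanish outside any one of them form a space of dimension $q-1$. Let $\cC_0$ be the sum of these spaces. Then
\[
\dim\cC_0\leq n-1-\frac{n-1}q<n-k=\dim\cC,
\]
because $(n-1)/q=1+q+\dots+q^{k-2}>k-1$.

Finally, let $\cC$ be the binary Golay code, and let $\cC_0$ consist of the codewords with even weight on the first $22$ coordinates. This subspace contains every codeword of weight $7$ that ends in $1$. It is proper, since $\cC$ is cyclic and so has a codeword of weight $7$ that ends in $0$.
\end{IEEEproof}

\end{document}
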